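# A short termination proof for the relaxation method in monotropic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng and Bertsekas (1990) gave a dual descent method for separable convex minimization over a subspace. Their main result is that, under three standing assumptions and a pivoting priority rule, the method stops with a solution within $O(\varepsilon)$ of optimal. We give a short, self-contained proof under the same assumptions. Its main step rounds the tensions to a grid, so that the gain in every dual descent is bounded below by one of finitely many positive numbers. Our bound on the number of primal steps needs a condition on the tableau from which each iteration starts, which the constraint matrix itself always meets. The original statement has no such condition, and a $4\times4$ example shows that it is false without one.

*Key words:* Monotropic programming, relaxation method, $\varepsilon$-complementary slackness, finite termination.

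## 1. Introduction

Let $E$ be a real $n\times m$ matrix and let $f_1,\dots,f_m:\mathbb R\to(-\infty,+\infty]$ be convex. The associated monotropic program is

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{j=1}^m f_j(x_j)\quad\text{subject to } Ex=0 .$$

Throughout we work under the hypotheses of Tseng and Bertsekas [13].

**Assumption A.** The $f_j$ are lower semicontinuous, and some $\bar x$ has $E\bar x=0$ and $f(\bar x)<\infty$.

**Assumption B.** The conjugates $g_j(\tau)=\sup_\xi\{\tau\xi-f_j(\xi)\}$ are finite everywhere.

**Assumption C.** Each $f_j$ has a subgradient at every point where it is finite.

In [13], Assumption C is expressed equivalently through the one-sided derivatives at the endpoints of the domain. Given a price vector $p\in\mathbb R^n$, we always write $t=E^Tp$ for its tension vector. The dual problem is

$$\text{(D)}\qquad \text{minimize } q(p)=\sum_{j=1}^m g_j(t_j)\quad\text{over } p\in\mathbb R^n .$$

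We use only elementary facts about convex functions of one variable. The subdifferential $\partial g_j(\tau)$ is the interval $[g_j^-(\tau),g_j^+(\tau)]$ between the one-sided derivatives, and it is monotone in $\tau$. Moreover $f_j(\xi)+g_j(\tau)\ge\tau\xi$, and by [8, Theorem 23.5],

$$f_j(\xi)+g_j(\tau)=\tau\xi\iff \tau\in\partial f_j(\xi)\iff \xi\in\partial g_j(\tau).\tag{1}$$

The relaxation method of [13] extends earlier methods for network flows [1] and linear programs [11]. It mixes dual descent steps with primal rectification steps, and the hard part of its analysis is to show that the descents are finite in number. The proof in [13], which builds on [1], treats unbounded tensions with a lemma from [12] and passes repeatedly to subsequences. It then argues separately according to whether $q$ has few or many slopes along the search direction. We know of no later simplification. The analyses in [2, 10] concern different algorithms.

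Our proof needs no subsequences and does not distinguish linear from curved pieces. Comparison with the feasible point $\bar x$ shows that a tension $t_j$ can go to infinity only along a half-line on which $g_j$ is affine. Hence $g_j$ has only finitely many slopes at the relevant points of a grid of mesh $\varepsilon/2$, and these slopes bound the gain in every descent. Counting slopes is the usual argument for piecewise linear costs, and it appears in one of the two cases in [13]. Grids are also a familiar way to approximate separable costs (see, for example, [7]). Here the grid occurs only in the proof, and the algorithm is unchanged.

We also prove the two facts that [13] imports. Finiteness of the pivoting, quoted there from Rockafellar [9], follows by Bland's argument [3]. For finiteness of the rectification steps, [13] refers to [11, Appendix C]. We have not been able to consult that appendix and claim no novelty for our argument on this point. The assertion as printed in [13, Proposition 6] does need a correction. It lets an iteration start from any tableau in which the selected deficit is basic, and in that generality it is false. We prove it when no variable lying at exactly one of its $\varepsilon$-bounds is initially basic. This covers the implementation that [13] singles out, which starts from $E$. The other parts of the theorem need no such condition.

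Section 2 collects what we need about the dual functional. Section 3 describes the method, states the theorem and checks that an iteration can be carried out. Section 4 proves termination, and Section 5 proves the error estimate. Section 6 contains the counterexample, and Section 7 gives two extensions.

## 2. $\varepsilon$-complementary slackness and the dual functional

Fix $\varepsilon>0$. A pair $(x,p)$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if for every $j$ there is a $\tau_j\in\partial f_j(x_j)$ with $|\tau_j-t_j|\le\varepsilon$. By (1), this says that $x$ lies in the nonempty compact box

$$X(p)=\prod_j\,[\,l_j^\varepsilon,c_j^\varepsilon\,],\qquad l_j^\varepsilon=g_j^-(t_j-\varepsilon),\quad c_j^\varepsilon=g_j^+(t_j+\varepsilon).$$

The numbers $l_j^\varepsilon,c_j^\varepsilon$ are the *$\varepsilon$-bounds*. The method moves $p$ along a direction $u$ only when $v=E^Tu$ passes the test

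$$C^\varepsilon(v,t):=\max_{y\in X(p)}v^Ty<0.\tag{2}$$

Fix $\bar x$ as in Assumption A and put

$$\varphi_j(\tau)=g_j(\tau)+f_j(\bar x_j)-\tau\bar x_j .$$

These functions are convex and nonnegative. Since $t^T\bar x=p^TE\bar x=0$,

$$q(p)+f(\bar x)=\sum_j\varphi_j(t_j).\tag{3}$$

The next observation is our only use of Assumption C.

**Proposition 1.** *As $\tau\to+\infty$, either $\varphi_j(\tau)\to\infty$ or $\varphi_j(\tau)$ is eventually zero. The same holds as $\tau\to-\infty$.*

**Proof.** By (1), $\varphi_j$ vanishes at any subgradient of $f_j$ at $\bar x_j$, and one exists by Assumption C. If $\varphi_j$ is positive somewhere on one side of this zero, convexity makes it grow at least linearly on that side. ∎

## 3. Tucker tableaus and the relaxation method

Let $x\in X(p)$, and let $d=Ex$ be its vector of *deficits*. Changes in $(d,x)$ lie in the subspace

$$S=\{\zeta=(w,z)\in\mathbb R^{n+m}: w=Ez\}.$$

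We call $1,\dots,n$ the *deficit indexes* and $n+1,\dots,n+m$ the *variable indexes*. Each index $k$ receives a colour, and with it a set $K_k$ of permitted changes.

| Colour | Deficit index $i$ | Variable index $n+j$ | Permitted changes |
|---|---|---|---|
| green | never | $l_j^\varepsilon<x_j<c_j^\varepsilon$ | $\mathbb R$ |
| black | $d_i<0$ | $l_j^\varepsilon=x_j<c_j^\varepsilon$ | $[0,\infty)$ |
| white | $d_i>0$ | $l_j^\varepsilon<x_j=c_j^\varepsilon$ | $(-\infty,0]$ |
| red | $d_i=0$ | $l_j^\varepsilon=x_j=c_j^\varepsilon$ | $\{0\}$ |

A *Tucker tableau* describes $S$ by expressing $n$ *basic* coordinates in terms of the others:

$$\zeta_k=\sum_{h\text{ nonbasic}}\alpha_{kh}\zeta_h\qquad(k\text{ basic}).$$

For example, $E$ is the tableau whose basic indexes are the deficit indexes.

An iteration works with a basic deficit index $s$ such that $d_s\ne0$, called the *lever*. Put $\sigma=-\operatorname{sgn}d_s$. The *lever row* is the vector $\rho$ with $\rho_s=-\sigma$, with $\rho_h=\sigma\alpha_{sh}$ for nonbasic $h$, and with zeros elsewhere. It is orthogonal to $S$, so

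$$\rho=(-u,v),\qquad v=E^Tu,\qquad |u_s|=1 .$$

There are finitely many tableaus, so all these vectors $u$ belong to a finite set $U$ depending only on $E$.

An index $h$ is *eligible* if $0\ne\rho_h\in K_h$. Such an index is nonbasic, because $\rho_s\notin K_s$. Its *column* is the vector $\zeta\in S$ with $\zeta_h=\operatorname{sgn}\rho_h$ and all other nonbasic coordinates zero. From $\rho^T\zeta=0$ we get

$$\sigma\zeta_s=|\rho_h|>0.\tag{4}$$

A basic index $k\ne s$ *blocks* a black or white $h$ if $\zeta_k\notin K_k$. It blocks a green $h$ if $k$ is not green and $\zeta_k\ne0$.

The method starts from any $p^0$ and any $x\in X(p^0)$, and repeats the following.

**Relaxation iteration.**

*Step 0.* Stop if $d=0$. Otherwise choose a lever $s$, a priority order on the indexes, and a tableau in which $s$ is basic.

*Step 1 (pivoting).* If the lever row satisfies (2), go to Step 3. Otherwise let $h$ be the eligible index of highest priority and let $\zeta=(w,z)$ be its column. If nothing blocks $h$, go to Step 2. Otherwise make $h$ basic in place of the blocking index of highest priority, and repeat Step 1.

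*Step 2 (rectification).* Replace $x$ by $x+\mu z$, with $\mu$ as large as possible subject to $x+\mu z\in X(p)$ and to each $d_i+\mu w_i$ lying between $d_i$ and $0$. End the iteration.

*Step 3 (dual descent).* Replace $p$ by a minimizer of $q$ on $\{p+\lambda u:\lambda>0\}$, and replace $x$ by any point of the new box. End the iteration.

This is the iteration of [13], with the painted index algorithm of [9] written out. Eligible and blocking indexes are those that fail its row and column compatibility tests. In [13] the lever has the lowest priority, whereas we simply do not let it block. This matters only when $h$ is green and $s$ alone fails the column test. The painted index algorithm would then exchange $s$ and $h$ and return a positive multiple of $\zeta$, so Step 2 is the same.

Two rules concern the choices in Step 0.

**Rule 1.** Green indexes, and black or white deficit indexes other than $s$, have priority over black or white variable indexes.

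**Rule 2.** No black or white variable index is basic in the initial tableau.

Rule 1 is implied by the priority rule of [13, Proposition 6]. Rule 2 always holds for the tableau $E$.

**Theorem.** *Let Assumptions A–C hold and let $\varepsilon>0$.*

*(a) For arbitrary choices in Step 0, every iteration is well defined and finite, and only finitely many dual descents occur.*

*(b) Under Rules 1 and 2 the method stops, and its final pair satisfies $Ex=0$ and $\varepsilon$-CS.*

*(c) For each $\varepsilon_0>0$ there is a constant $L$, depending only on (P) and $\varepsilon_0$, such that every pair satisfying $Ex=0$ and $\varepsilon$-CS with $\varepsilon\le\varepsilon_0$ has*

$$0\le f(x)+q(p)\le L\varepsilon .$$

*In particular, $f(x)$ and $q(p)$ are within $L\varepsilon$ of the optimal values of (P) and (D).*

### Validity of the relaxation iteration

Call a tableau *critical* if no green index and no deficit index is eligible. In such a tableau, $v_j=0$ whenever $n+j$ is green, and $u_id_i\le0$ for all $i$. Since $v^Tx=u^Td$, a critical tableau satisfies

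$$\sum_{j:\ n+j\text{ not green}}v_jx_j=v^Tx=-\sum_i|u_i|\,|d_i|<0.\tag{5}$$

**Proposition 2.** *Each step can be executed, Step 1 is repeated finitely often, and $\mu>0$ in Step 2.*

**Proof.** *Step 1.* If no index is eligible, then $x_j=c_j^\varepsilon$ whenever $v_j>0$, and $x_j=l_j^\varepsilon$ whenever $v_j<0$. Hence $C^\varepsilon(v,t)=v^Tx$, which is negative by (5). So $h$ exists whenever it is needed. A blocking index $k$ has $\zeta_k\ne0$, so the exchange is possible.

Suppose that the pivots cycle. Let $F$ be the set of indexes that enter and leave the basis during the cycle. Its members are black or white, since green indexes never leave and red ones never enter. Let $k$ be the member of lowest priority. Take the lever row $\rho$ at a pivot where $k$ enters, and the column $\zeta$ at a pivot where $k$ leaves. Then $\rho_k\zeta_k<0$, and $\rho_s\zeta_s<0$ by (4).

Any other index $i$ with $\rho_i\zeta_i\ne0$ is nonbasic at the first pivot and basic or entering at the second. It therefore lies in $F$ and outranks $k$. The selections made in Step 1 force $\rho_i\notin K_i$ and $\zeta_i\in K_i$, so $\rho_i\zeta_i<0$. Thus $\rho^T\zeta<0$, contradicting $\rho\perp S$.

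*Step 2.* Here $\zeta_k\in K_k$ for all $k$, so small positive steps are allowed. The step is bounded because $w_s\ne0$.

*Step 3.* By Proposition 1, each $\varphi_j(t_j+\lambda v_j)$ either tends to infinity or is eventually constant as $\lambda\to\infty$. By (3) the same is true of the continuous function $q(p+\lambda u)$, which therefore attains its minimum over $\lambda\ge0$. Its right derivative at $0$ is at most $C^\varepsilon(v,t)<0$, so the minimizer is positive. ∎

## 4. Finite termination

We count the two kinds of steps separately, beginning with the descents.

**Proposition 3.** *Only finitely many dual descents occur.*

**Proof.** Put $G=q(p^0)+f(\bar x)$. Since $q$ never increases, (3) keeps each $t_j$ in the interval $I_j=\{\tau:\varphi_j(\tau)\le G\}$. Define

$$Y_j=\bigl\{g_j^+(a): a\in\tfrac{\varepsilon}{2}\mathbb Z,\ \operatorname{dist}(a,I_j)\le\varepsilon\bigr\}.$$

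If $I_j$ is unbounded in some direction, Proposition 1 shows that $g_j^+$ is eventually equal to $\bar x_j$ in that direction. So $Y_j$ is finite. Consequently there is a $\delta>0$ such that every negative number of the form $u^TEy$, with $u\in U$ and $y\in\prod_jY_j$, is at most $-\delta$. Fix also $\lambda>0$ with $\lambda\|E^Tu\|_\infty\le\varepsilon/2$ for all $u\in U$.

Consider a descent from $p$ along $u$, with $v=E^Tu$. Choose grid points $a_j\in\frac\varepsilon2\mathbb Z$ with

$$a_j\in[t_j+\tfrac\varepsilon2,\ t_j+\varepsilon]\ \text{ if }v_j\ge0,\qquad a_j\in[t_j-\varepsilon,\ t_j-\tfrac\varepsilon2]\ \text{ if }v_j<0,$$

and set $y_j=g_j^+(a_j)\in Y_j$. Then $y\in X(p)$, so $v^Ty<0$ by (2), and hence $v^Ty\le-\delta$. The move from $t_j$ to $t_j+\lambda v_j$ is towards $a_j$ and does not pass it. Convexity therefore gives

$$g_j(t_j+\lambda v_j)-g_j(t_j)\le\lambda v_jy_j .$$

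Summing over $j$, we obtain

$$q(p+\lambda u)\le q(p)-\lambda\delta.\tag{6}$$

The line search does at least this well. Since $q\ge-f(\bar x)$ by (3), there are at most $G/(\lambda\delta)$ descents. ∎

**Proposition 4.** *Under Rules 1 and 2, every run of consecutive rectification steps is finite.*

**Proof.** During such a run the box $X(p)$ is fixed. No $|d_i|$ increases, and each iteration strictly decreases $|d_s|$ for its lever $s$. Call an iteration *critical* if it visits a critical tableau.

Label each critical iteration by its colouring and by the vector $u$ of one critical tableau that it visits. The colouring determines the value of every variable that is not green. By (5), the label therefore determines the value of $\sum_i|u_i||d_i|$ at the start of the iteration. For this fixed $u$, the sum strictly decreases during the iteration, since $|u_s|=1$, and it never increases later in the run. So no label recurs, and there are finitely many critical iterations.

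In a noncritical iteration, Rule 1 makes every selected $h$ a green index or a deficit index. By Rule 2, no black or white variable index is then ever basic or selected. Red variables never move, so Step 2 changes only green variables. Since $\mu$ is maximal, a green variable reaches a bound or a nonzero deficit vanishes. The number of green variables plus the number of nonzero deficits thus falls. Hence at most $m+n$ noncritical iterations can occur in succession. ∎

Propositions 2 and 3 give part (a) of the theorem. Adding Proposition 4 gives part (b), because the method preserves $\varepsilon$-CS and stops only when $d=0$.

## 5. Estimate of the duality gap

Inequality (7) below is Proposition 7 of [13], and we reproduce its short argument. A direct estimate of $\|x\|_1$ then replaces the analysis of unbounded sequences in [13, Proposition 8].

**Proposition 5.** *Suppose that $(x,p)$ satisfies $Ex=0$ and $\varepsilon$-CS, and let $\xi_j\in\partial g_j(t_j)$ for each $j$. Then*

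$$0\le f(x)+q(p)\le\varepsilon\|\xi-x\|_1.\tag{7}$$

*For $\varepsilon\le\varepsilon_0$, both $x$ and $\xi$ are bounded in terms of (P) and $\varepsilon_0$ alone.*

**Proof.** Choose $\tau_j\in\partial f_j(x_j)$ with $|\tau_j-t_j|\le\varepsilon$. By (1) and the subgradient inequality,

$$0\le f_j(x_j)+g_j(t_j)-t_jx_j=f_j(x_j)-f_j(\xi_j)+t_j(\xi_j-x_j)\le(t_j-\tau_j)(\xi_j-x_j).$$

Summing and using $t^Tx=0$ gives (7).

Since $t^T(x-\bar x)=0$, the subgradient inequality also yields

$$f(x)\le f(\bar x)+(\tau-t)^T(x-\bar x)\le f(\bar x)+\varepsilon_0\|x\|_1+\varepsilon_0\|\bar x\|_1 .$$

With $b=\varepsilon_0+1$, the definition of $g_j$ gives $f_j(x_j)\ge b|x_j|-\max\{g_j(b),g_j(-b)\}$. Combining the two bounds,

$$\|x\|_1\le R:=f(\bar x)+\varepsilon_0\|\bar x\|_1+\sum_j\max\{g_j(b),g_j(-b)\}.$$

If $g_j^+\le R$ everywhere, then $\xi_j\le R$. Otherwise fix a point $a$ with $g_j^+(a)>R$. Since $x_j\in\partial g_j(\tau_j)$ and $x_j\le R$, we have $\tau_j\le a$, and so $\xi_j\le g_j^+(a+\varepsilon_0)$. The lower bound on $\xi_j$ is symmetric. ∎

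This provides the constant $L$ in part (c). The last assertion of (c) follows from weak duality: $f(x')+q(p')\ge p'^TEx'=0$ for all $p'$ and all $x'$ with $Ex'=0$. The theorem is proved.

If each $f_j$ has a bounded domain, with endpoints $l_j$ and $c_j$, then $x_j$ and $\xi_j$ lie in $[l_j,c_j]$. So (7) also gives the explicit constant $L=\sum_j(c_j-l_j)$ of [13, Corollary 1].

## 6. The choice of initial tableau

The only condition that [13, Section 4] places on the initial tableau is that the lever be basic. This does not suffice. The phenomenon is the familiar failure of unrestricted augmentation, known for flows from [5] and for linear programs from [6] (see also [4]).

**Proposition 6.** *Without Rule 2, the method may fail to stop on a problem satisfying Assumptions A–C, whatever priorities are used.*

**Proof.** Let every $f_j$ be zero on $[0,3]$ and $+\infty$ elsewhere, and take

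$$E=\begin{pmatrix}-1&-1&0&0\\-1&-1&0&0\\1&2&-1&0\\2&1&0&-1\end{pmatrix},\qquad p=0 .$$

Assumptions A–C hold with $\bar x=0$, and $X(p)=[0,3]^4$ for every $\varepsilon>0$. Let $x=\theta(1,0,1,2)$ with $0<\theta\le1$, so that $d=(-\theta,-\theta,0,0)$. Choose the lever $s=1$ and the initial tableau

$$\begin{aligned}w_1&=w_2,& z_1&=-2w_2-w_3-z_3,\\ z_2&=w_2+w_3+z_3,\qquad& z_4&=-3w_2-w_3-w_4-z_3 .\end{aligned}$$

The lever row has $u=(1,-1,0,0)$ and $v=0$, so (2) fails. The only eligible index is the black deficit index $2$, whose column is $w=(1,1,0,0)$, $z=(-2,1,0,-3)$. Nothing blocks it, since $x_1$ and $x_4$ are green and the black variable $x_2$ increases. Priorities therefore play no part.

Step 2 takes $\mu=\theta/2$ and produces $x=\frac\theta2(0,1,2,1)$. The problem is invariant under simultaneously exchanging $x_1$ with $x_2$, $x_3$ with $x_4$, and row 3 with row 4. With the mirror-image tableau, the next iteration therefore produces $\frac\theta4(1,0,1,2)$. This repeats forever with $d\ne0$. ∎

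## 7. Conclusion and extensions

The bound on dual descents rests on the test (2), the finiteness of $U$, and Proposition 1. It does not depend on how the directions are found, and it does not need exact line search. Indeed (6) holds for every sufficiently small fixed $\lambda>0$, so any step that does as well as such a $\lambda$ will serve.

Rule 2 can also be waived for an iteration that *resumes* the preceding rectification iteration. By this we mean that it keeps the lever, the final tableau, and the relative priorities of the indexes whose colours have not changed. The count of critical iterations did not use Rule 2, so only stretches of noncritical iterations need attention.

Call an index *live* if it is green, or a nonred deficit index, or a basic black or white variable index. Within such a stretch only live indexes move or enter the basis in Step 1, and a restart under Rule 2 adds no live index. So the live set never grows. If a rectification step does not shrink it, then some basic variable has reached a bound, and the deficit and nonbasic indexes have kept their colours. A restart under Rule 2 removes that variable from the live set. A resumed iteration instead selects the same $h$ as before, which is now blocked, and only by black or white variable indexes. Its first pivot removes one of these from the live set. Hence the stretch is finite, and part (b) of the theorem still holds.
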